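\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\pn}[1]{\left\|#1\right\|_{\psi_1}}
\setlist[enumerate]{label=(\alph*),leftmargin=2em}

\title{How Many Windings Can Ranks Detect?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The circular Chatterjee coefficient detects multi-winding relationships that classical circular correlations miss. We determine how far this can be taken by any rank method. For the phase-locking model $\ell Y=kX+\eps$ modulo one, the necessary and sufficient sample size has order $\max(k^{2/3},\ell^{2/3},\sqrt{k\ell})$. When $k^{1/3}\ll\ell\ll k$ and the noise is symmetric and unimodal, there is a sharp phase transition at $n=\pi\sqrt{2k\ell}/|\E e^{2\pi i\eps}|$. Below this value the law of the ranks is contiguous to the null law, and we find the exact power envelope. At and above it, both testing errors can be made to vanish. The noiseless case gives the total variation profile of riffle shuffles followed by inverse riffle shuffles. We also treat an arbitrary dependence pattern repeated $k$ times around the predictor circle. With no regularity assumption, the critical number of repetitions is always of order $n^{3/2}$ or $n^{5/4}$. The circular Chatterjee coefficient reaches exactly $n^{5/4}$ for every pattern, which identifies the patterns for which it is rate optimal.
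\end{abstract}

\section{Introduction}

A circular response may go around its circle many times while the predictor goes around once. Majumdar \cite{majumdar} introduced a cut-free version of Chatterjee's rank correlation \cite{chatterjee} that is sensitive to such relationships. If $d_1,\ldots,d_n$ are the increments, modulo $n$, of the response ranks along the cyclic order of the predictor, the coefficient is
\[
 \xi_n^\circ=1-\frac6{n^2(n+1)}\sum_{i=1}^n d_i(n-d_i).
\]
The simulations in \cite{majumdar} show that it detects $Y=2X+\eps$, $Y=4X+\eps$, and an antipodal mixture in which $2Y=2X+\eps$. All three are instances of $\ell Y=kX+\eps$, known as $k:\ell$ phase locking \cite{tass}. This paper asks how large $k$ and $\ell$ can be before the ranks of $n$ observations lose the dependence, and whether $\xi_n^\circ$ lasts that long.

The power of Chatterjee's statistic has been studied mainly against smooth alternatives of small amplitude. Shi, Drton and Han \cite{shi} and Auddy, Deb and Nandy \cite{auddy} showed that it is rate suboptimal there. More powerful variants were analyzed by Lin and Han \cite{linhan}, Azadkia and Dette \cite{azadkiadette}, and Cai, Guo and Zhu \cite{cai}. In the present problem the amplitude is fixed and the frequency grows. The population coefficient of $Y=kX$ equals one for every $k$, and at the limit of detection the response makes many turns between neighboring observations.

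The closest earlier results concern card shuffling. The rank permutation of a sample from $Y=kX$ is a riffle $k$-shuffle, and Bayer and Diaconis \cite{bd} found its distance from uniformity at the critical order $k\asymp n^{3/2}$. A repeated tent map gives the shelf shuffle of Diaconis, Fulman and Holmes \cite{dfh}. Chen and Ottolini \cite{co} found its profile at $k\asymp n^{5/4}$, and Tripathi \cite{tripathi} showed that asymmetric shelves restore the exponent $3/2$. These results treat particular noiseless patterns with $\ell=1$, for which descents and valleys are sufficient statistics. The exponent $5/4$ also appears, as a sample size $k^{4/5}$, in the worst-case theory of two-sample testing of Diakonikolas, Kane and Nikishkin \cite{dkn}, whose test compares adjacent observations.

Our main result, Theorem~\ref{thm:main}, shows that a new phenomenon occurs when both variables wind. Suppose that $k^{1/3}\ll\ell\ll k$, that $n/\sqrt{2k\ell}\to x$, and that the noise is symmetric and unimodal with Fourier coefficients $\varphi_m$. If $x|\varphi_1|<\pi$, the best rank test of level $\alpha$ has limiting power $\Phi(\sigma-z_\alpha)$, where
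\[
 \sigma^2=-\sum_{m=1}^\infty\log\Big\{1-\Big(\frac{x|\varphi_m|}{\pi m}\Big)^4\Big\}.
\]
If $x|\varphi_1|\ge\pi$, there is a rank test whose two error probabilities tend to zero. Without noise the formula becomes
\[
 \sigma^2=\log\frac{x^2}{\sin x\,\sinh x},\qquad 0<x<\pi .
\]
Detection thus becomes perfect at a finite point of the critical window, which does not happen for the shuffles above. Theorem~\ref{thm:order} deduces that the required sample size has order $\max(k^{2/3},\ell^{2/3},\sqrt{k\ell})$ for all $k$ and $\ell$ and every nonuniform noise law.

The second group of results allows any joint law of $(kX,Y)$. Theorem~\ref{thm:two} shows that $3/2$ and $5/4$ are the only possible exponents, gives a criterion that decides between them, and finds the power envelope in both cases. It contains the limiting total variation profiles of \cite{bd,co,tripathi}. Theorem~\ref{thm:xi} shows that the critical order for $\xi_n^\circ$ is always $k\asymp n^{5/4}$. The coefficient is therefore rate optimal for a back-and-forth relationship such as a noisy sinusoid. For $Y=kX+\eps$ it needs of order $k^{4/5}$ observations, while another score of the same increments $d_i$ needs only $k^{2/3}$.

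Variances of the form $-\sum\log(1-\tau_m)$ are familiar from spin glasses and spiked random matrices \cite{alr,pwbm}. We follow that literature in computing moments through independent copies of the hidden variables, and in controlling the second moment by a sub-Gaussian bound \cite{pwbm}. Here the hidden phases form a conditioned random walk, and the sharp bound comes from combining the logarithmic Sobolev inequality on the circle with the Lebedev--Milin inequality. We then obtain the limit law from the Taylor coefficients of a random analytic function, a device used for characteristic polynomials in \cite{bcg}.

Section~2 defines the model and approximates its likelihood. Section~3 proves the dichotomy of exponents and computes the power of $\xi_n^\circ$. Section~4, which does not depend on Section~3, proves the phase transition. Section~5 gives examples.

\subsection{Notation}

We identify $\T=\mathbb R/\mathbb Z$ with $[0,1)$, write $[t]_1$ for the representative of $t$, and put $e(t)=e^{2\pi it}$. Two functions of mean zero will be used throughout:
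\[
 a(t)=\tfrac12-[t]_1\sim\sum_{m\ne0}\frac{e(mt)}{2\pi im},\qquad
 b(t)=\tfrac16-[t]_1(1-[t]_1)=\sum_{m\ne0}\frac{e(mt)}{2\pi^2m^2}.
\]
They satisfy $\int a^2=1/12$ and $\int b^2=1/180$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $u\ll v$ for $u/v\to0$. Constants $C$ may change from line to line and never depend on $n,k,\ell$.

Let $\pn V=\sup_{r\ge1}r^{-1}(\E|V|^r)^{1/r}$. There is an absolute $c_0>0$ such that $\pn V\le c_0$ implies $\E e^{|V|}\le2$. A variable with a sub-Gaussian tail of variance proxy $v$ satisfies $\pn{|V|^2}\le Cv$.

\section{The rank likelihood}

\begin{definition}[Winding model]
A \emph{pattern} is a probability law $P$ on $\T^2$ with uniform marginals. Let $(S,U)\sim P$, and let $I$ and $J$ be uniform on $\{0,\ldots,k-1\}$ and $\{0,\ldots,\ell-1\}$, with $(S,U)$, $I$, $J$ independent. Put
\[
 X=(I+S)/k,\qquad Y=(J+U)/\ell,
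\]
so that $(kX,\ell Y)=(S,U)$ modulo one. The pattern is \emph{additive} if $U=S+\eps$ with $\eps$ independent of $S$. In that case we write $\varphi_m=\E e(m\eps)$.
\end{definition}

The pattern is fixed in all limits. Given $n$ independent copies of $(X,Y)$, let $\Pi(i)$ be the rank of the response paired with the $i$th smallest predictor. A rank test is a possibly randomized function of $\Pi$; this includes all tests based on cyclic ranks. Increasing transformations of $X$ and $Y$ do not change $\Pi$, so uniform marginals are only a normalization. Under independence $\Pi$ is uniform. Let $L_n$ be the likelihood ratio of $\Pi$ with respect to the uniform law, and let $\Delta_n(k,\ell)$ be the total variation distance between the two laws.

\begin{definition}
A sequence of winding models has \emph{separation} $\sigma\in[0,\infty)$ if $\log L_n\Rightarrow N(-\sigma^2/2,\sigma^2)$ under the uniform law. It has separation $\infty$ if $\Delta_n(k,\ell)\to1$.
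\end{definition}

By Le Cam's lemmas, finite separation $\sigma$ implies that the two laws are mutually contiguous, that $\Delta_n(k,\ell)\to2\Phi(\sigma/2)-1$, and that the most powerful rank test of level $\alpha$ has limiting power $\Phi(\sigma-z_\alpha)$. Separation zero is equivalent to $\Delta_n(k,\ell)\to0$.

\begin{lemma}[Monotonicity]\label{lem:mono}
The distance $\Delta_n(k,\ell)$ is nondecreasing in $n$, and it does not increase when $k$ or $\ell$ is replaced by a multiple. Also $1-\Delta_{jn}(k,\ell)\le2\exp\{-j\Delta_n(k,\ell)^2/2\}$ for every integer $j\ge1$.
\end{lemma}

\begin{proof}
Labeling the observations at random recovers from $\Pi$ the joint law of the two rank vectors, and hence the permutations of disjoint subsamples. This proves the first claim. The last follows by applying the best test to $j$ subsamples and using Hoeffding's inequality. If $I'$ is independent and uniform on $\{0,\ldots,k'-1\}$, then $(I'+X)/k'$ is the predictor of the model with $kk'$ in place of $k$. Its sample ranks are determined by the variables $I'$ and the ranks of $X$. The same applies to $Y$.
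\end{proof}

Put $\lambda=n/k$ and $\delta=\ell/n$. For $\lambda\le1/2$, uniformly in $t$,
\begin{equation}\label{eq:g}
 g(t):=\frac{\lambda e^{-\lambda[t]_1}}{1-e^{-\lambda}}-1
 =\lambda a(t)+\frac{\lambda^2}2b(t)+O(\lambda^3),\qquad \int g=0.
\end{equation}
Let $\mathbb P_0$, with expectation $\E_0$, be the law under which $(S_i,U_i,Y_i)$, $i\le n$, are independent copies of $(S,U,Y)$. Under $\mathbb P_0$ we let $\Pi$ be the rank vector of $Y_1,\ldots,Y_n$, which is uniform. The exact formula in the next lemma is that of Bayer and Diaconis \cite{bd}.

\begin{lemma}[Markov approximation]\label{lem:markov}
Let $\lambda\le1/2$. After the sample is sorted by $X$, the sequence $(S_i,U_i,Y_i)_{i\le n}$ has density
\[
 f=\prod_{i=0}^{n-1}\Big(1+\frac{i-d}k\Big),\qquad d=\#\{i<n:S_{i+1}<S_i\},
\]
with respect to $\mathbb P_0$. In particular $L_n=\E_0(f\mid\Pi)$. Moreover,
\[
 \E_0|f-\tilde f|\le C\lambda,\qquad \tilde f:=\prod_{i=1}^{n-1}\{1+g(S_{i+1}-S_i)\}.
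\]
\end{lemma}

\begin{proof}
For the unsorted sample, $X_1<\cdots<X_n$ holds exactly when $I_1\le\cdots\le I_n$ with strict inequality at the $d$ descents. There are $\binom{k+n-1-d}n$ such sequences. Multiplying by $n!k^{-n}$ gives $f$.

We have $\sum_{i<n}[S_{i+1}-S_i]_1=S_n-S_1+d$. Hence $\log(f/\tilde f)$ equals a constant plus $\lambda(S_n-S_1)+w(d)$, where
\[
 w(y)=\lambda y+\sum_{i=0}^{n-1}\log(k+i-y),\qquad -4\lambda^2/n\le w''\le0\ \text{ on }[0,n].
\]
Let $d_*=n\int_0^1t\{1+g(t)\}\,dt=k-n/(e^\lambda-1)$. Then $\int_0^n(k+y-d_*)^{-1}dy=\lambda$, and comparison of the sum with the integral gives $|w'(d_*)|\le4\lambda^2/n$. By Taylor's theorem, for a nonrandom $K_n$,
\[
 f/\tilde f=K_n\exp\{O(\lambda)-R\},\qquad 0\le R\le2\lambda^2(d-d_*)^2/n.
\]
Under the probability density $\tilde f$ the increments $[S_{i+1}-S_i]_1$ are iid with mean $d_*/n$, so $R$ has mean $O(\lambda^2)$. The exponential is therefore $1+O(\lambda)$ in $L^1(\tilde f)$. Since $f/\tilde f$ has mean one, $K_n=1+O(\lambda)$ for small $\lambda$. For $\lambda$ bounded away from zero the assertion is trivial.
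\end{proof}

\section{The two winding exponents}

For independent copies $(S_i,U_i)$ of $(S,U)$, define
\begin{align*}
 A(U_2,U_3)&=\E\{a(S_3-S_2)\mid U_2,U_3\},\\
 B(U_1,U_2,U_3)&=\E\{\tfrac12b(S_3-S_2)+a(S_2-S_1)a(S_3-S_2)\mid U_1,U_2,U_3\},\\
 \rho&=\E\{b(S_2-S_1)\,b(U_2-U_1)\}.
\end{align*}
We write $\|A\|$ and $\|B\|$ for the $L^2$ norms. Up to normalization, $\rho$ is the population version of Rothman's statistic \cite{rothman}.

\begin{definition}
A pattern other than the product law is \emph{oriented} if $\|A\|>0$ and \emph{balanced} if $\|A\|=0$.
\end{definition}

\begin{lemma}\label{lem:positive}
If $P$ is not the product law, then $\|B\|\ge3\sqrt5\,\rho>0$.
\end{lemma}

\begin{proof}
The Fourier series of $b$ gives $\rho=\sum_{j,m\ne0}|\E e(jS+mU)|^2/(4\pi^4j^2m^2)$, which vanishes only for the product law. Integrating out $S_1$ shows that $\E\{B(U_1,U_2,U_3)\,b(U_3-U_2)\}=\rho/2$. Now apply the Cauchy--Schwarz inequality.
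\end{proof}

The next lemma is a serial form of H\'ajek's classical passage between observations and ranks.

\begin{lemma}\label{lem:ranks}
Let $\psi\in L^2(\T^3)$ have conditional mean zero given any one coordinate, and put $T_n(\psi)=n^{-1/2}\sum_{i=2}^{n-1}\psi(U_{i-1},U_i,U_{i+1})$. If $\ell\ll\sqrt n$, then under $\mathbb P_0$ the variable $T_n(\psi)$ differs by $o_P(1)$ from a function of $\Pi$.
\end{lemma}

\begin{proof}
We have $\E_0|T_n(\psi)|^2\le5\|\psi\|^2$. By Fourier expansion it suffices to treat a character $\psi$ with at least two nonzero frequencies. Let $\widehat T_n$ be the same sum with $\ell\,\Pi(i)/n$ in place of $U_i=\ell Y_i$. Given the order statistics of $Y$, the permutation $\Pi$ is uniform and
\[
 T_n-\widehat T_n=n^{-1/2}\sum_iw\big(\Pi(i-1),\Pi(i),\Pi(i+1)\big),\qquad\|w\|_\infty=O_P(\ell/\sqrt n).
\]
The values of $\Pi$ on two disjoint triples are within $O(1/n)$ of independence in total variation. The conditional variance of this difference is thus at most $C\|w\|_\infty^2=o_P(1)$. The conditional mean of $T_n$ is $\sqrt n$ times a product of three empirical means, plus $O(n^{-1/2})$. At least two of these means are $O_P(n^{-1/2})$. The conditional mean of $\widehat T_n$ is nonrandom, so $T_n=\widehat T_n-\E_0\widehat T_n+o_P(1)$.
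\end{proof}

\begin{theorem}[Dichotomy]\label{thm:two}
Let $k\to\infty$ and $c\in[0,\infty]$.
\begin{enumerate}
\item If $P$ is oriented, $\ell\ll k^{1/3}$ and $n^{3/2}/k\to c$, the separation is $c\|A\|$.
\item If $P$ is balanced, $\ell\ll k^{2/5}$ and $n^{5/4}/k\to c$, the separation is $c^2\|B\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:mono} and \ref{lem:positive} we may assume $0<c<\infty$. Then $\lambda\to0$ and $\ell\ll\sqrt n$. Work under $\mathbb P_0$, let $P_u$ be the conditional law of $S$ given $U=u$, and put
\[
 \Lambda_i=\int\prod_{j<i}\{1+g(s_{j+1}-s_j)\}\prod_{j\le i}P_{U_j}(ds_j).
\]
Let $\mu_i$ be the law of $s_i$ under the measure in this integral, normalized by $\Lambda_i$. Then $\Lambda_{i+1}=\Lambda_i(1+D_i)$, where
\[
 D_i=\iint g(s'-s)\,\mu_i(ds)P_{U_{i+1}}(ds'),\qquad
 \frac{d\mu_{i+1}}{dP_{U_{i+1}}}(s')=\frac{1+\int g(s'-s)\,\mu_i(ds)}{1+D_i}.
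\]
The last density is $1+O(\lambda)$, so \eqref{eq:g} gives $D_i=\lambda A(U_i,U_{i+1})+O(\lambda^2)$. In the balanced case $D_i=O(\lambda^2)$ almost surely. The density is then $1+\lambda\int a(s'-s)P_{U_i}(ds)+O(\lambda^2)$, and substitution gives
\[
 D_i=\lambda^2B(U_{i-1},U_i,U_{i+1})+O(\lambda^3),\qquad i\ge2.
\]

Set $(\lambda_*,\psi)=(\lambda,A)$ in case (a) and $(\lambda^2,B)$ in case (b), so that $\sqrt n\lambda_*\|\psi\|$ tends to the claimed separation $\sigma$. Since $g$, $a$ and $b$ have mean zero, both $D_i$ and $\psi(U_{i-1},U_i,U_{i+1})$ have conditional mean zero given $U_1,\ldots,U_i$. The remainders are therefore orthogonal, and their sum has variance $O(n\lambda_*^2\lambda^2)\to0$. The law of large numbers and the central limit theorem for bounded $2$-dependent sequences give
\[
 \log\Lambda_n=\sqrt n\lambda_*T_n(\psi)-\sigma^2/2+o_P(1)\Rightarrow N(-\sigma^2/2,\sigma^2).
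\]
As $\Lambda_n$ and its limit both have mean one, $\Lambda_n$ is uniformly integrable.

Both $A$ and $B$ have conditional mean zero given any one coordinate. By Lemma \ref{lem:ranks} there is a positive function $\Lambda_n'$ of $\Pi$ with $\Lambda_n-\Lambda_n'=o_P(1)$. In the inequality
\[
 \E_0|\Lambda_n-\E_0(\Lambda_n\mid\Pi)|\le2\,\E_0|\Lambda_n-\min(\Lambda_n',M)|
\]
let $n\to\infty$ and then $M\to\infty$; the left side tends to zero. Finally $\E_0(\Lambda_n\mid\Pi)=\E_0(\tilde f\mid\Pi)$, so Lemma \ref{lem:markov} yields $\E_0|L_n-\Lambda_n|\to0$.
\end{proof}

\subsection{Power of the circular coefficient}

A fixed value of $\ell$ can be absorbed into the pattern, so we take $\ell=1$.

\begin{theorem}[Limit law under winding]\label{thm:xi}
For every pattern, if $n\to\infty$ and $n^{5/4}/k\to c\in[0,\infty)$, then
\[
 \sqrt n\,\xi_n^\circ\Rightarrow N(3c^2\rho,\,1/5).
\]
The test that rejects when $\sqrt{5n}\,\xi_n^\circ>z_\alpha$ has limiting power $\Phi(3\sqrt5\,c^2\rho-z_\alpha)$.
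\end{theorem}

\begin{proof}
By Lemma \ref{lem:markov} we may work under $\tilde f$. Then $(S_i,U_i)$ is a stationary Markov chain whose transition density with respect to $P$ is $1+g(s'-s)=1+O(\lambda)$. By Doeblin's condition, the sum along the chain of a function $w$ of two consecutive states has variance at most $Cn\|w\|_\infty^2$.

Let $V_i=[U_{i+1}-U_i]_1$, and let $\alpha_n$ be the empirical process of $U_1,\ldots,U_n$. Sorting does not change $\alpha_n$, so it converges to a Brownian bridge under $f$, and hence under $\tilde f$. For $i<n$ we have $d_i/n=V_i+n^{-1/2}\{\alpha_n(U_{i+1})-\alpha_n(U_i)\}$. Also $(n+1)\xi_n^\circ=1+6\sum_ib(d_i/n)$, and $b$ is quadratic on $[0,1]$. Therefore
\[
 \frac{n+1}{6\sqrt n}\,\xi_n^\circ=\frac1{\sqrt n}\sum_{i<n}b(V_i)-\frac2n\sum_{i<n}a(V_i)\{\alpha_n(U_{i+1})-\alpha_n(U_i)\}+o_P(1).
\]
For a fixed interval $J$, the averages of $a(V_i)\mathbf 1_J(U_i)$ and $a(V_i)\mathbf 1_J(U_{i+1})$ have mean $O(\lambda)$ and variance $O(1/n)$. Asymptotic equicontinuity lets us approximate $\alpha_n$ uniformly by step functions on a fixed partition, so the second term is $o_P(1)$.

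Let $m_i$ be the conditional mean of $b(V_i)$ given the first $i$ states. It is a function of $(S_i,U_i)$ bounded by $C\lambda$, and the conditional variance of $b(V_i)$ is $1/180+O(\lambda)$. Thus $n^{-1/2}\sum\{b(V_i)-m_i\}\Rightarrow N(0,1/180)$ by the martingale central limit theorem, while $n^{-1/2}\sum m_i$ has variance $O(\lambda^2)$. The mean of $m_i$ is
\[
 \E_0\{b(U_2-U_1)g(S_2-S_1)\}=\lambda^2\rho/2+O(\lambda^3),
\]
because the term of order $\lambda$ changes sign when the two observations are exchanged. Since $\sqrt n\lambda^2\to c^2$, the result follows.
\end{proof}

\section{The phase transition}

In this section the pattern is additive, $\eps$ is not uniform, and $n\to\infty$. Put
\[
 x_*=\pi\Big/\sup_{m\ge1}m^{-1/4}|\varphi_m|\in[\pi,\infty).
\]
When $\ell\gg\sqrt n$, a response rank no longer determines the phase $\ell Y$, even approximately, and Lemma \ref{lem:ranks} does not apply. We must average over the phases.

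Let $W_j=\ell Y_{(j)}$, where $Y_{(j)}$ are the order statistics. Since $Y$ is independent of $\eps$, the value of $S$ paired with $Y_{(j)}$ is $Z_j=W_j-\eps_j$, with iid noise independent of $W$. Under $\mathbb P_0$ we have $S_i=Z_{\Pi(i)}$, and $Z$ is independent of $\Pi$. With $\Pi(n+1)=\Pi(1)$, define the random polynomial
\[
 F_n(t)=\E_0\Big[\prod_{i=1}^n\{1+t\,g(Z_{\Pi(i+1)}-Z_{\Pi(i)})\}\,\Big|\,\Pi\Big],\qquad t\in\mathbb C.
\]
The factor that closes the cycle is $1+O(\lambda)$ at $t=1$, so Lemma \ref{lem:markov} gives
\begin{equation}\label{eq:LF}
 \E_0|L_n-F_n(1)|\le C\lambda.
\end{equation}
We compute the moments of $F_n$ by averaging first over $\Pi$ and then over independent copies of $Z$.

\subsection{Products along a random cycle}

The following estimate is a relative, for Hamiltonian cycles, of McCullagh's approximation of permanents \cite{mccullagh}.

\begin{lemma}\label{lem:cycle}
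There are absolute constants $\eta_0,C>0$ with the following property. Let $G$ be a complex $n\times n$ matrix with $|G_{ij}|\le\eta\le\eta_0$, row means $\alpha_i$, column means $\beta_j$ and overall mean $\bar G$. Put $\omega^2=n^{-1}\sum_i(|\alpha_i|^2+|\beta_i|^2)$. Then, for uniform $\Pi$,
\[
 \Big|e^{-n\bar G}\,\E\prod_{i=1}^n(1+G_{\Pi(i)\Pi(i+1)})-1\Big|\le C(\eta+\sqrt n\,\omega)\,e^{Cn\omega^2}.
\]
\end{lemma}

\begin{proof}
The matrix $(1+G_{ij})/\{(1+\alpha_i)(1+\beta_j)\}$ has all row and column means equal to $1+O(\omega)$. Expanding the denominator shows that its overall mean is $w=1-\bar G+O(\omega^2)$. Write this matrix as $w(1+H_{ij})$. Then $H$ has total sum zero, entries $O(\eta)$, and row and column means $O(\omega)$. The product for $G$ equals the product for $H$ times
\[
 w^n\prod_i(1+\alpha_i)(1+\beta_i)=\exp\{n\bar G+O(n\omega^2)\}.
\]
It remains to bound $\E\prod_i(1+H_{\Pi(i)\Pi(i+1)})-1$.

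Expand the product over sets of edges of the $n$-cycle. The full set contributes at most $(C\eta)^n$. Any other set of $r\ge1$ edges consists of $p\le r$ disjoint paths on $v=r+p\le\min(n,2r)$ vertices. There are at most $2^rn^p/p!$ such sets. Each contributes an average over injective labelings of the $v$ vertices by $\{1,\ldots,n\}$, and there are at least $(n/e)^v$ of these. The indicator of injectivity equals
\[
 \sum_{\tau}\operatorname{sgn}(\tau)\,\mathbf 1\{\text{the labeling is constant on each cycle of }\tau\},
\]
where $\tau$ runs over the permutations of the vertices.

Suppose that $\tau$ moves $s$ vertices and fixes $j$ of the $2p$ path ends, so that $s\ge2p-j$. If it fixes both ends of a one-edge path, the sum over labelings is zero. Otherwise the fixed ends lie on distinct edges. Summing over their labels first bounds the sum by $n^{\operatorname{cyc}(\tau)}C^r\omega^j\eta^{r-j}$.

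The sum of $n^{\operatorname{cyc}}$ over the derangements of $s$ points is $s!$ times the coefficient of $y^s$ in $\exp(n\sum_{i\ge2}y^i/i)$. Evaluating at $y=\frac12\sqrt{s/n}$ bounds it by $C^s(ns)^{s/2}$. For a given set of moved vertices, the sum of $n^{\operatorname{cyc}(\tau)}$ is thus at most
\[
 C^sn^v(s/n)^{s/2}\le C^sn^v(2r/n)^{p-j/2}.
\]
There are at most $4^r$ sets of moved vertices. Hence one edge set contributes at most $C^r(2r/n)^p(\eta+\omega\sqrt{n/r})^r$. Summing over edge sets, and using $\sum_p(2r)^p/p!\le e^{2r}$, gives the bound
\[
 \sum_{r\ge1}(C\eta)^r+\sum_{r\ge1}\frac{(C\sqrt n\,\omega)^r}{\sqrt{r!}}.
\]
This proves the lemma, since $\sum_{r\ge1}y^r/\sqrt{r!}\le\sqrt2\,ye^{y^2}$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Sums over the sorted phases}

From now on $Z_j=(Z_j^1,\ldots,Z_j^p)\in\T^p$ consists of $p$ independent copies, with $p$ fixed, and likewise for $W_j$ and $\eps_j$. Only differences of phases matter, so we add an independent uniform rotation to each copy of $W$.

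In each copy $W_j-W_{j-1}=\delta E_j$, where $E_1,\ldots,E_{n+1}$ are standard exponential variables conditioned to have sum $n$. Since $\delta n$ is an integer, the indices may be read modulo $n+1$. We call the process without the conditioning the \emph{free walk}. If $p_m$ is the gamma density of shape $m$, any $N$ consecutive spacings with sum $y$ have density
\begin{equation}\label{eq:bridge}
 p_{n+1-N}(n-y)/p_{n+1}(n)
\end{equation}
with respect to independent exponentials. By Stirling's formula this is at most $C_\gamma$ when $N\le(1-\gamma)n$. Moment bounds for the free walk therefore transfer to any cyclic block of at most $(1-\gamma)n$ indices.

\begin{lemma}[Kernel sums]\label{lem:kernel}
Let $T=1+\delta^{-2}$, and let $K:\T^p\to[-1,1]$ be measurable with $\int K=0$.
\begin{enumerate}
\item For every index $i$ and every interval $J$ of indices,
\[
 \pn{\,\Big|\sum_{j\in J}K(Z_j-Z_i)\Big|^2}\le C|J|T.
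\]
\item We have $\|\sum_{i,j}K(Z_j-Z_i)\|_{\psi_1}\le C\sqrt\beta\,nT$ with $\beta=1$. If $\delta\le1$, one may also take $\beta=\kappa+\delta^2+C_\kappa\int|K|$ for any $\kappa\in(0,1)$.
\item If $p=1$, both $\sum_{i,j}K(Z_j-Z_i)$ and $n^{-1}\sum_i|\sum_jK(Z_j-Z_i)|^2$ have $\psi_1$ norm at most $Cn$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide the indices into three nearly equal blocks. Any two lie in a cyclic block of at most $3n/4$ indices. It is thus enough to treat the free walk, with $i$ and $j$ in (b) restricted to arbitrary sets. Condition on the noise. The walk $Z$ has a uniform starting point and independent increments, and the law of $Z_{j+t}-Z_j$ is a translate of the law $\mu_t$ of $W_{j+t}-W_j$.

For $t\ge1$, each coordinate of $\mu_t$ is obtained by wrapping a unimodal density with maximum $O(1/(\delta\sqrt t))$. The wrapped density therefore differs from one by $O(1/(\delta\sqrt t))$ in the uniform norm, and this distance is submultiplicative in $t$. It follows that the measure $\nu_t=|\mu_t-\mathrm{Leb}|$ has mass at most $Ce^{-t/(CT)}$ for all $t\ge0$, and density at most $C_\kappa e^{-t/(CT)}$ for $t>\kappa\delta^{-2}$. For either choice of $\beta$,
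\begin{equation}\label{eq:mix}
 \sum_{t\ge0}\nu_t(\T^p)\le CT,\qquad \int|K|\le\beta,\qquad
 \sum_{t\ge0}\sup_{y,\pm}\int|K(y\pm z)|\,\nu_t(dz)\le C\beta T.
\end{equation}

For (a), the case $|J|\le T$ is trivial, and by time reversal we may assume that $J$ lies to the right of $i$. Reveal the walk on $J$ in blocks of length $\lceil T\rceil$. By \eqref{eq:mix}, the conditional mean of the sum given $Z_i$, and each increment of its Doob martingale, are $O(T)$. Azuma's inequality gives (a).

For (b), expand the $r$th power, with $r$ even. Each term contains $2r$ time indices, which can be put in nondecreasing order in one of $(2r)!$ ways. Write each transition between consecutive indices as Lebesgue measure plus a signed remainder. Each of the resulting $2^{2r-1}$ terms divides the indices into consecutive groups, a new group starting at every Lebesgue factor. If a group has only one member, its variable occurs in a single factor $K$ and integrates to zero. So the number $v$ of groups is at most $r$.

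Now take absolute values and integrate from the last variable to the first, charging each factor $K$ to the later of its two variables. Sum over the time gaps within groups by \eqref{eq:mix}. The starting times of the groups can be chosen in at most $(n+r)^v/v!$ ways. The $r$th moment is thus at most
\[
 (2r)!\,(C\beta)^r\sum_{v\le r}\frac{(n+r)^v}{v!}T^{2r-v}\le\{C'\beta(rnT+r^2T^2)\}^r,
\]
where we used $\sum_{v\le r}y^v/v!\le e^r(1+y/r)^r$. We may assume $\beta\le1$. If $rT\le n$, the $L^r$ norm is at most $C\beta rnT$. Otherwise it is at most $\min(C\beta r^2T^2,n^2)\le C\sqrt\beta\,rnT$. This proves (b).

The quantities in (c) are symmetric functions of $Z_1,\ldots,Z_n$, which is a rearranged iid uniform sample. For an iid sample the arguments above apply with $\nu_t=0$ for $t\ge1$.
\end{proof}

For two of the copies, define their \emph{overlap}
\[
 V_{qq'}=\frac1n\sum_{i,j}g(Z_j^q-Z_i^q)\,g(Z_j^{q'}-Z_i^{q'}).
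\]

\begin{proposition}[Mixed moments]\label{prop:moments}
Suppose that $\lambda\to0$ and $\lambda^2T=O(1)$. Then $\pn{V_{qq'}}\le C\lambda^2T$ and
\[
 \E_0\prod_{q=1}^pF_n(t_q)=\E\Big[(1+R_n)\exp\Big(\sum_{q<q'}t_qt_{q'}V_{qq'}\Big)\Big],
\]
where $R_n\to0$ in $L^r$ for every finite $r$, uniformly for $t_1,\ldots,t_p$ in a bounded set.
\end{proposition}

\begin{proof}
Condition on the $p$ copies of $Z$ and apply Lemma \ref{lem:cycle}, with $\eta=O(\lambda)$, to
\[
 G_{ij}=\prod_{q=1}^p\{1+t_qg(Z_j^q-Z_i^q)\}-1.
\]
Expand $G$ over the nonempty subsets of $\{1,\ldots,p\}$. A subset of size $s$ gives a kernel of mean zero and size $O(\lambda^s)$. By Lemma \ref{lem:kernel}, its contributions to $n\bar G$ and $n\omega^2$ have $\psi_1$ norms $O(\lambda^sT)$ and $O(\lambda^{2s}T)$, and the factor $T$ is absent when $s=1$. Hence $\pn{n\omega^2}\to0$ and $\|n\bar G-\sum_{q<q'}t_qt_{q'}V_{qq'}\|_{\psi_1}\to0$, which gives the claim.
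\end{proof}

\subsection{The overlap of two copies}

Throughout this subsection $\delta\to0$ and $n\delta^2\to\infty$. For $w\in\mathbb Z^p$ put
\[
 \zeta(w)=\delta n^{-1/2}\sum_{j=1}^ne(w\cdot Z_j).
\]
We write $\zeta_m^{qq'}$ for this variable when $w\cdot Z_j=m(Z_j^q-Z_j^{q'})$.

\begin{lemma}\label{lem:characters}
\begin{enumerate}
\item If $\sum_qw_q\ne0$, then $\pn{|\zeta(w)|^2}\to0$.
\item The variables $|\zeta_m^{qq'}|^2$, for $m\ge1$ and $q<q'$, converge jointly to independent exponential variables with means $|\varphi_m|^4/(2\pi^2m^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $e(-w\cdot\eps_j)$ by its mean changes $\zeta(w)$ by a variable whose squared modulus has $\psi_1$ norm $O(\delta^2)$, by Hoeffding's inequality given $W$. We may therefore consider $\chi_j=e(w\cdot W_j)$. For the free walk, put $z=\E e(\delta w\cdot E_j)=\prod_q(1-2\pi i\delta w_q)^{-1}$. Over any interval of indices,
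\begin{equation}\label{eq:mart}
 (1-z)\sum_j\chi_j=\sum_j\chi_{j-1}\{e(\delta w\cdot E_j)-z\}+O(1),
\end{equation}
and the sum on the right is a martingale.

In (a), $|1-z|\ge\delta/C$ and $|e(\delta w\cdot E_j)-z|^2\le C\delta(1+|E_j|)$. The martingale differences are thus conditionally sub-Gaussian with variance proxy $O(\delta)$. This gives $\|\,|\delta n^{-1/2}\sum_j\chi_j|^2\|_{\psi_1}=O(\delta+1/n)$. Apply this to the two halves of the index set and use \eqref{eq:bridge}.

In (b), $z=(1+4\pi^2m^2\delta^2)^{-1}$, and the expression in braces in \eqref{eq:mart} equals $2\pi im\delta(E_j^q-E_j^{q'})$ plus a centered term of $L^2$ norm $O(\delta^2)$. For $N=\lfloor(1-\gamma)n\rfloor$, since $\delta\sqrt n\to\infty$,
\[
 \frac\delta{\sqrt n}\sum_{j\le N}\chi_j=\frac i{2\pi m\sqrt n}\sum_{j\le N}\chi_{j-1}(E_j^q-E_j^{q'})+o_P(1).
\]
Consider finitely many of these martingales together with the sums $n^{-1/2}\sum_{j\le N}(E_j^q-1)$. Their conditional variances are deterministic. Every other conditional covariance, with or without complex conjugation, is a constant times an average of a nontrivial character of $W_j$. By \eqref{eq:mix} such an average has second moment $O(T/n)\to0$. The martingale central limit theorem gives independent circularly symmetric complex normal limits with variances $(1-\gamma)/(2\pi^2m^2)$, independent of the limits of the sums.

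The density \eqref{eq:bridge} is bounded, and as a function of the normalized sum it converges locally uniformly, by Stirling's formula. By the independence just proved, the conditioning does not change the limits. The omitted indices contribute a term of second moment $O(\gamma)$, by Lemma \ref{lem:kernel}(a). Let $\gamma\to0$, and restore the factor $|\varphi_m|^2$ that comes from the noise.
\end{proof}

To reach the exact threshold we need two sharp inequalities for real functions on $\T$. The logarithmic Sobolev inequality of Rothaus \cite{rothaus} and Weissler \cite{weissler} states that
\[
 \int h^2\log h^2\le\frac1{2\pi^2}\int(h')^2\qquad\text{if }h\in H^1(\T),\ \int h^2=1.
\]
The Lebedev--Milin inequality (see \cite{ops}) states that $\log\int e^u\le\sum_{m\ge1}m|\hat u(m)|^2$ for smooth $u$ of mean zero. Put $h_m=\int e(my)h(y)^2dy$. In the entropy inequality $\int h^2\log h^2\ge\int uh^2-\log\int e^u$, take $u(y)=2\operatorname{Re}\sum_{m=1}^M\bar h_me(my)/m$. The two inequalities then give
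\begin{equation}\label{eq:sharp}
 2\pi^2\sum_{m=1}^M\frac{|h_m|^2}m\le\int(h')^2.
\end{equation}

\begin{lemma}[Sharp exponential bound]\label{lem:sharp}
Let $c_1,\ldots,c_M\ge0$ satisfy $c_mm|\varphi_m|^4<2\pi^2$ for each $m$. Then
\[
 \limsup\E\exp\Big(\sum_{m=1}^Mc_m|\zeta_m^{12}|^2\Big)<\infty.
\]
\end{lemma}

\begin{proof}
Write $\zeta_m^{12}=\zeta_m'+\zeta_m''$, where $\zeta'_m$ contains the first $N=\lfloor(1-\gamma)n\rfloor$ terms. We first treat $\zeta'$ under the free walk. For $v\in\mathbb C^M$ put
\[
 \phi(y)=2\delta n^{-1/2}\operatorname{Re}\sum_m\bar v_me(my),\qquad \Psi(y)=\E\exp\phi(y-\eps_1^1+\eps_1^2).
\]
The stationary walk $W_j^1-W_j^2$ has transition operator $Q=(1-\delta^2\partial^2)^{-1}$. Regarding $\Psi$ as a multiplication operator on $L^2(\T)$,
\[
 \E\exp\Big(2\operatorname{Re}\sum_m\bar v_m\zeta_m'\Big)=\langle1,(Q^{1/2}\Psi Q^{1/2})^N1\rangle\le\theta^N,\qquad
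 \theta=\sup_{\int h^2=1}\frac{\int\Psi h^2}{1+\delta^2\int(h')^2}.
\]
If $\|\phi\|_\infty\le1$, then $e^\phi\le1+\phi+\|\phi\|_\infty^2$. The arithmetic--geometric mean inequality and \eqref{eq:sharp} give
\begin{align*}
 \int\Psi h^2&\le1+\|\phi\|_\infty^2+2\delta n^{-1/2}\sum_m|v_m||\varphi_m|^2|h_m|\\
 &\le1+\|\phi\|_\infty^2+\sum_m\frac{m|\varphi_m|^4|v_m|^2}{2\pi^2n}+\delta^2\int(h')^2.
\end{align*}
If $\|\phi\|_\infty>1$, then $\theta\le\exp\|\phi\|_\infty^2$. Since $n\|\phi\|_\infty^2\le4M\delta^2|v|^2$, in both cases
\[
 \E\exp\Big(2\operatorname{Re}\sum_m\bar v_m\zeta_m'\Big)\le\exp\sum_ms_m|v_m|^2,\qquad s_m=\frac{m|\varphi_m|^4}{2\pi^2}+4M\delta^2.
\]
Average over independent complex normal variables $v_m$ with $\E|v_m|^2=c_m$. This gives $\E\exp\sum c_m|\zeta_m'|^2\le\prod_m(1-c_ms_m)^{-1}$, which is bounded for large $n$. By \eqref{eq:bridge} the expectation stays bounded under the conditioning.

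Finally, $|\zeta_m^{12}|^2\le(1+\gamma^{1/2})|\zeta_m'|^2+(1+\gamma^{-1/2})|\zeta_m''|^2$. The last term has $\psi_1$ norm $O(\gamma^{1/2})$ by Lemma \ref{lem:kernel}(a). As the hypothesis on $c_m$ is strict, H\"older's inequality completes the proof when $\gamma$ is small.
\end{proof}

\begin{proposition}\label{prop:overlap}
Suppose also that $n/\sqrt{2k\ell}\to x\in(0,\infty)$, and put $\tau_m=\{x|\varphi_m|/(\pi m)\}^4$. The overlaps $V_{qq'}$, $q<q'$, converge jointly to independent copies of $\sum_{m\ge1}\tau_m\mathcal E_m$, where the $\mathcal E_m$ are independent standard exponentials. Moreover, $\limsup\E e^{uV_{12}}<\infty$ for $0\le u<(x_*/x)^4$.
\end{proposition}

\begin{proof}
We have $\lambda/\delta\to2x^2$, so $\lambda\to0$ and $\lambda^2T=O(1)$. The Fourier partial sums $a_M$ of $a$ are uniformly bounded and converge in $L^2$. The kernel $\lambda^{-2}g(y)g(y')-a_M(y)a_M(y')$ is thus bounded, has mean zero, and tends to zero in $L^1$ as $n,M\to\infty$. By Lemma \ref{lem:kernel}(b),
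\[
 V_{12}=-\frac{\lambda^2}{\delta^2}\sum_{0<|m|,|m'|\le M}\frac{|\zeta(m,m',0,\ldots,0)|^2}{4\pi^2mm'}+R_{n,M},\qquad
 \lim_{M}\limsup_n\pn{R_{n,M}}=0.
\]
By Lemma \ref{lem:characters}(a), the terms with $m+m'\ne0$ can be absorbed into the remainder. The other terms have bounded $\psi_1$ norms by Lemma \ref{lem:kernel}(a). With a remainder of the same kind,
\[
 V_{12}=\sum_{m=1}^M\frac{2x^4}{\pi^2m^2}|\zeta_m^{12}|^2+R'_{n,M}.
\]
The same holds for every pair, so the convergence follows from Lemma \ref{lem:characters}(b). For $c_m=2ux^4/(\pi^2m^2)$ we have $c_mm|\varphi_m|^4/(2\pi^2)\le u(x/x_*)^4<1$. Apply Lemma \ref{lem:sharp} with a slightly larger $u$, and then H\"older's inequality with $M$ large.
\end{proof}

\subsection{The limit law}

\begin{theorem}[Phase transition]\label{thm:main}
Suppose that $k^{1/3}\ll\ell\ll k$ and $n/\sqrt{2k\ell}\to x\in[0,\infty]$.
\begin{enumerate}
\item If $x<x_*$, the separation $\sigma$ is finite and is given by
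\[
 \sigma^2=-\sum_{m=1}^\infty\log\Big\{1-\Big(\frac{x|\varphi_m|}{\pi m}\Big)^4\Big\}.
\]
\item If $|\varphi_m|\le m^{1/4}|\varphi_1|$ for all $m\ge1$, then $x_*=\pi/|\varphi_1|$, and $\Delta_n(k,\ell)\to1$ whenever $x\ge x_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $0<x<x_*$. Then $\delta\asymp(\ell/k)^{1/2}\to0$ and $n\delta^2\asymp(\ell^3/k)^{1/2}\to\infty$, so Propositions \ref{prop:moments} and \ref{prop:overlap} apply. Note that $\sum_m\tau_m<\infty$ and $\sup_m\tau_m\le(x/x_*)^4<1$. With independent standard normal variables $N_r$, define
\[
 \mathcal K(y)=-\sum_m\log(1-y\tau_m),\qquad
 \Gamma(t)=\sum_{r\ge1}\Big(\frac1r\sum_m\tau_m^r\Big)^{1/2}N_rt^r,\qquad
 F(t)=e^{\Gamma(t)-\mathcal K(t^2)/2}.
\]
Almost surely $F$ is analytic on a disc of radius larger than one, and $\E\Gamma(t)\Gamma(t')=\mathcal K(tt')$.

The overlaps have bounded $\psi_1$ norms. For each $p$, the two propositions therefore show that
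\[
 \E_0\prod_{q=1}^pF_n(t_q)\longrightarrow\exp\sum_{q<q'}\mathcal K(t_qt_{q'})=\E\prod_{q=1}^pF(t_q),
\]
boundedly on some polydisc around the origin. By Cauchy's formula, every mixed moment of the Taylor coefficients of $F_n$ converges to the corresponding moment for $F$.

Since $F_n(0)=1$, the first $r$ coefficients of the formal series $\log F_n$ are polynomials in the first $r$ coefficients of $F_n$, and conversely. The mixed moments of the coefficients of $\log F_n$ thus converge to those of $\log F$. The latter coefficients are jointly normal, so the method of moments gives convergence in law. Hence any finite set of coefficients of $F_n$ converges jointly in law to the corresponding coefficients of $F$.

Write $F_n(t)=\sum_rf_{n,r}t^r$, and choose $t_0>1$ with $t_0^2<(x_*/x)^4$. Take $p=2$ and $(t_1,t_2)=(t,\bar t)$ in Proposition \ref{prop:moments}. The exponential bound of Proposition \ref{prop:overlap} and H\"older's inequality show that $\E_0|F_n(t)|^2$ is bounded on $|t|=t_0$ for large $n$. By Parseval's identity $\E_0f_{n,r}^2\le Ct_0^{-2r}$, so the tails of $\sum_rf_{n,r}$ are uniformly small in $L^2$. Consequently $F_n(1)\Rightarrow F(1)$. By \eqref{eq:LF}, $L_n\Rightarrow F(1)$, which is (a) with $\sigma^2=\mathcal K(1)$. The case $x=0$ follows by monotonicity in $n$.

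Under the hypothesis of (b), $\tau_1=(x/x_*)^4$, so the separation in (a) tends to infinity as $x\uparrow x_*$. Monotonicity in $n$ gives (b).
\end{proof}

\begin{theorem}[Sample size for all winding numbers]\label{thm:order}
Let the noise have any nonuniform law, and put $N(k,\ell)=\max(k^{2/3},\ell^{2/3},\sqrt{k\ell})$. Along any sequence $(k,\ell)$, the distance $\Delta_n(k,\ell)$ tends to zero if $n\ll N(k,\ell)$, and to one if $n\gg N(k,\ell)$.
\end{theorem}

\begin{proof}
Exchanging the variables inverts $\Pi$ and replaces $\eps$ by $-\eps$, so we may assume $\ell\le k$. For the first claim we may pass to a subsequence on which $n\ll k^{2/3}$ or $n\ll\sqrt{k\ell}$. In the first case $\E_0\tilde f^2\le(1+C\lambda^2)^n\to1$, and Lemma \ref{lem:markov} applies. In the second, $\lambda^2T=\lambda^2+n^4/(k\ell)^2\to0$. Proposition \ref{prop:moments} with $p=1,2$ then gives $F_n(1)\to1$ in $L^2$, and \eqref{eq:LF} applies.

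Now let $n\gg N(k,\ell)$, so that $\max(\ell,\sqrt n)\ll\min(n,n^2/k)$. Choose a multiple $\ell'$ of $\ell$ whose order lies strictly between these two, and then a multiple $k'$ of $k$ with $2k'\ell'/n^2\to1$. Theorem \ref{thm:main}(a) applies to $(k',\ell')$ with $x=1$. By Lemma \ref{lem:mono}, $\liminf\Delta_n(k,\ell)\ge c$ for a constant $c>0$ that depends only on the noise. The same is true with $\lfloor n/j\rfloor$ in place of $n$, for each fixed $j$. Lemma \ref{lem:mono} now gives $\liminf\Delta_n(k,\ell)\ge1-2e^{-jc^2/2}$. Let $j\to\infty$.
\end{proof}

\begin{remark}[Cut points]
For additive patterns nothing is lost asymptotically by using only cyclic orders. Moving the two cuts adds a constant to $\eps$ and leaves $F_n$ unchanged. By \eqref{eq:LF} it changes the law of $\Pi$ by $O(\lambda)$ in total variation. One may therefore cut the circles at the predictor of one observation and the response of another, and apply the tests to the remaining $n-2$ observations.
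\end{remark}

\section{Examples}

\begin{example}[Riffle shuffles and inverse riffle shuffles]
Let $\eps=0$. Passing from the order of $X$ to that of $S$ is a $k$-shuffle, and passing from the order of $S$ to that of $Y$ is an independent inverse $\ell$-shuffle. For $k=2^u$ and $\ell=2^v$, the permutation $\Pi$ is thus the result of $u$ riffle shuffles followed by $v$ inverse riffle shuffles. In the regime of Theorem \ref{thm:main}, Euler's products for $\sin$ and $\sinh$ give
\[
 \Delta_n(k,\ell)\longrightarrow
 \begin{cases}
 2\Phi\Big(\dfrac12\sqrt{\log\dfrac{x^2}{\sin x\,\sinh x}}\,\Big)-1,&0<x<\pi,\\[2mm]
 1,&x\ge\pi.
 \end{cases}
\]
By Theorem \ref{thm:order}, the deck mixes when $\max(u,v)$ passes $\frac32\log_2n$ or $u+v$ passes $2\log_2n$, whichever happens first.
\end{example}

\begin{example}[Symmetric unimodal noise]
Such a law is a mixture of uniform laws on arcs with a common center. Since $|\sin(\pi my)|\le m\sin(\pi y)$ on $[0,1]$, it satisfies $|\varphi_m|\le|\varphi_1|$, and Theorem \ref{thm:main}(b) applies. The threshold is $x_*=\pi I_0(\kappa)/I_1(\kappa)$ for von Mises noise of concentration $\kappa$. It is $x_*=\pi e^{2\pi^2v}$ for wrapped normal noise of unwrapped variance $v$.
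\end{example}

\begin{example}[Multi-winding regression]
For $Y=kX+\eps$ with nonuniform noise,
\[
 A(u,u')=\sum_{m\ge1}\frac{|\varphi_m|^2}{\pi m}\sin\{2\pi m(u'-u)\},\qquad \|A\|^2=\sum_{m\ge1}\frac{|\varphi_m|^4}{2\pi^2m^2}>0.
\]
The pattern is oriented. Without noise $\|A\|^2=1/12$, which is the profile of \cite{bd}. For $n^{5/4}\ll k\ll n^{3/2}$, the power of $\xi_n^\circ$ tends to its level although the best rank test has power tending to one. By the proof of Lemma \ref{lem:ranks} and Le Cam's third lemma, the cyclic-rank statistics
\[
 \sum_{i=1}^n\sum_{m=1}^M\frac{|\varphi_m|^2}m\sin(2\pi md_i/n)
\]
approach the envelope at $k\asymp n^{3/2}$ as $M$ grows. They do not depend on $k$.
\end{example}

\begin{example}[Oscillation]
If $(-S,U)$ has the law of $(S,U)$, then $A=-A=0$. This covers $Y=\cos(2\pi kX)+\eps$ with any independent real noise, after $Y$ is transformed by its distribution function. The coefficient $\xi_n^\circ$ attains the optimal exponent in all these models.

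For the tent $U=2\min(S,1-S)$,
\[
 B(u_1,u_2,u_3)=\sum_{m\ge1}\frac{\cos(\pi mu_2)\cos(\pi mu_3)}{2\pi^2m^2}-\frac14(\mathbf 1\{u_1<u_2\}-u_2)(\mathbf 1\{u_3<u_2\}-u_2).
\]
The two terms are orthogonal, so $\|B\|^2=1/1440+1/480=1/360$, in agreement with \cite{co}. Here $\rho=1/360$, and $\xi_n^\circ$ needs $8^{1/5}\approx1.52$ times as many observations as the best rank test. If the peak of the tent is moved to $p$, then $A(u,u')=(2p-1)a(u'-u)$ almost everywhere. For $p\ne1/2$ this gives the profile of \cite{tripathi}.
\end{example}

\section{Discussion}

Ranks retain a winding relationship well after neighboring observations have ceased to lie on the same turn. When only the predictor winds, the remaining information is carried by pairs or triples of neighbors, and its order depends only on whether the pattern is oriented. The penalty $d(n-d)$ is unchanged by reflection, so it discards the orientation. This is why $\xi_n^\circ$ has the same exponent for every pattern. When both variables wind, the phases are hidden, all Taylor coefficients of the likelihood contribute, and their total variance diverges at a finite sample-size constant.

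Some cases remain open. On the boundaries $\ell\asymp k^{1/3}$ and $\ell\asymp k$ we have determined the order of the sample size but not the limiting power. For noise with a dominant higher harmonic, Theorem \ref{thm:main} gives the envelope for $x<x_*$, but we have not shown that $x_*$ is the threshold. Finally, the optimal test in that theorem uses $k$, $\ell$ and the noise law. It would be useful to know the cost of adapting to them.

\end{document}
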